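# Categorized Bandits: The Optimal Norm for First-Order Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

In a categorized bandit, the arms form $M$ categories of $K$ arms, and one unknown category dominates the others. Under first-order dominance, the regret bound of Jedor, Louëdec and Perchet charges $O(K\log T/\|d\|_2^2)$ pulls to each arm of a suboptimal category, where $d$ is the difference between the sorted means of the best category and of that category. We prove that the optimal numerator is $\log T+\sqrt{K\log T}$. More generally, we identify, up to a universal constant, the largest symmetric norm of $d$ in which such a bound can be expressed. The lower bound holds for all adaptive algorithms. The upper bound is attained by round-robin exploration with a new elimination test, whose analysis rests on a dimension-free inequality for the bias of Gaussian order statistics.

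## 1 Introduction

A bandit algorithm pays for every arm that it has to rule out. When there are many arms, it is natural to try to rule them out in groups. Jedor, Louëdec and Perchet [9] proposed a model for this, motivated by online catalogues: products are sorted into known categories, and one category is better than the rest. Their most general notion of "better" is first-order dominance. It requires that, for every $k$, the $k$-th best arm of the best category be at least as good as the $k$-th best arm of any other.

Let $\mu^m$ be the sorted vector of means of category $m$, let category 1 be the best, and let $\Delta_{m,k}$ denote the gaps. By [9, Theorem 4.3], the algorithm CatSE has regret of order at most

$$
\sum_{k=2}^K\frac{\log T}{\Delta_{1,k}}+\sum_{m,k}\Delta_{m,k}+K\log T\sum_{m=2}^M\frac{\sum_k\Delta_{m,k}}{\|\mu^1-\mu^m\|_2^2}. \tag{1}
$$

The last term is the cost of finding the best category. Chi-square concentration readily reduces its factor $K\log T$ to $K+\log T$. On the other side, the asymptotic lower bound never requires more than $\log T$. A factor polynomial in $K$ is therefore undetermined when the catalogue is large.

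**Our results.** We show that the optimal factor is $\log T+\sqrt{K\log T}$. This follows from a stronger statement: the last term of (1) can be replaced by

$$
\sum_{m=2}^M\frac{\sum_k\Delta_{m,k}}{\|\mu^1-\mu^m\|_{(\log T)}^2}
$$

for an explicit norm $\|\cdot\|_{(\log T)}$, and every symmetric norm with this property is at most a constant times ours. The lower bound needs only a horizon polynomial in $MK$.

Two consequences follow. First, every algorithm exceeds the asymptotic lower bound by a factor of order at least $\sqrt{K/\log T}$ on some instance. Second, [9] asks for a better exploration phase than the round-robin of CatSE. For bounds of the above form, round-robin is already optimal up to a constant, once the elimination test is changed.

**Related works.** We know of no improvement of (1) in the literature. Later work on clustered arms [2] assumes strong dominance, and the general theory of structured bandits [4, 7] gives asymptotic guarantees.

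The closest problem is that of Saad, Verzelen and Carpentier [14], who compare two entrywise ordered vectors when the matching of their coordinates is known. They need $\log(1/\delta)/\|d\|_2^2$ samples per coordinate on average, up to logarithmic factors. Our lower bound shows that hiding the matching costs a polynomial factor.

Our norm resembles the detection boundaries for Gaussian signals [3], where the observations are labelled and non-adaptive. It is not evident that such rates survive sorting, since estimating a sorted vector from unlabelled noisy values is a deconvolution problem with logarithmic rates [13].

For arms with two possible means, lower bounds are known for estimating a proportion [11] and for noisy threshold functions [6, 8]. These anticipate the two-level cases of our construction. In particular, we borrow from Feige et al. [6] the idea of giving the learner a free batch from every arm and then revealing a few arms exactly. Our construction has to handle all scales of $d$ at once, with deterministic counts and polynomially small error probabilities.

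## 2 Model

There are $M\ge2$ categories of $K\ge2$ arms, and the horizon $T\ge MK$ is known. Rewards are independent Gaussians with unit variance and means in $[0,1]$. Bounded rewards are treated at the end of Section 4.

We write $\mu^m_1\ge\dots\ge\mu^m_K$ for the means of category $m$. The optimal arm is unique, and category 1 first-order dominates the others, that is, $\mu^1\ge\mu^m$ coordinatewise. The learner knows the partition into categories. It knows neither the best category nor the order of the arms inside a category. We set $\Delta_{m,k}=\mu^1_1-\mu^m_k$, and the regret $R_T$ is the sum of the gaps of the arms pulled.

The letters $c,C$ denote positive universal constants that may change from line to line. The decreasing rearrangement of a vector $x$ is $x^\downarrow$, and $x_{[i]}$ is the $i$-th largest absolute value of its entries.

**Measuring dominance.** A norm is *symmetric* if it is invariant under permutations and sign changes. We write $x\prec_w y$ if $\sum_{i\le s}x_{[i]}\le\sum_{i\le s}y_{[i]}$ for all $s$, padding with zeros if the lengths differ. This relation implies $\|x\|\le\|y\|$ for every symmetric norm [12].

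**Definition 1.** For $L\ge1$ and $s\in[K]$, let $\ell_s=\log(e+KL/s^2)$. For $x\in\mathbb R^K$, let

$$
\|x\|_{(L)}^2=\max\left\{\frac{\|x\|_1^2}{KL},\ \max_{s\in[K]}\frac{\sum_{i\le s}x_{[i]}^2}{L+s\ell_s}\right\}.
$$

This is a maximum of symmetric norms, hence a symmetric norm.

**Example.** If $d$ has $s$ entries equal to $\varepsilon$ and the others are zero, then

$$
\|d\|_{(L)}^{-2}=\varepsilon^{-2}\min\{KL/s^2,\ L/s+\ell_s\}. \tag{2}
$$

For $L=\log T\le K$, the number of pulls charged to each arm has the following order, in units of $\varepsilon^{-2}$.

| | $s=1$ | $s\approx\sqrt{KL}$ | $s=K$ |
|---|---|---|---|
| Bound (1) | $KL$ | $\sqrt{KL}$ | $L$ |
| This paper | $L$ | $1$ | $L/K$ |

**Lemma 1.** *For $\lambda\ge1$, we have $\|x\|_{(L)}^2\le\lambda\|x\|_{(\lambda L)}^2$. Moreover,*

$$
\tfrac18\big(L+\sqrt{KL}\big)\le\sup_{x\ne0}\frac{\|x\|_2^2}{\|x\|_{(L)}^2}\le5\big(L+\sqrt{KL}\big).
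$$

All proofs are in the appendices.

## 3 Lower bounds

We isolate the cost of finding the best category by making the rest of the problem easy. For a nonzero $d\in\mathbb R_+^K$, let $\mathcal M(d)$ be the set of instances, with arbitrary labels of categories and arms, such that

$$
\Delta_{1,k}\ge\tfrac12\quad(k\ge2),\qquad d\prec_w\mu^1-\mu^m\quad(m\ge2).
$$

**Theorem 3.1.** *Let $H=\|d\|_{(\log T)}^{-2}$, and assume $C\log T\le H\le T^{1/4}/(MK)$. Then every algorithm, even one that knows $d$, satisfies*

$$
\sup_{\mu\in\mathcal M(d)}\mathbb E_\mu[R_T]\ge c\,MKH.
$$

Theorem 4.1 below gives regret $O(MKH)$ on the same class, without knowledge of $d$. The minimax regret on $\mathcal M(d)$ is thus of order $MKH$, whatever the shape of $d$.

The hard categories are staircases. Most arms sit on a ground level, and the others sit at geometrically increasing heights. A category is improved by lifting a few arms from the ground to each level. All levels share the same ground, so the learner cannot concentrate its pulls on a single scale.

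**The optimal norm.** The theorem constrains every bound of the form (1).

**Corollary 3.2.** *Let $\alpha\ge1$ and $T^{1/4}\ge C\alpha MK\log T$. Let $\|\cdot\|$ be a symmetric norm, which may depend on $M,K,T$. Suppose that some algorithm satisfies, on every instance,*

$$
\mathbb E[R_T]\le\alpha\Big(\sum_{k=2}^K\frac{\log T}{\Delta_{1,k}}+\sum_{m,k}\Delta_{m,k}\Big)+\sum_{m=2}^M\frac{\sum_k\Delta_{m,k}}{\|\mu^1-\mu^m\|^2}.
$$

*Then $\|x\|\le C\|x\|_{(\log T)}$ for all $x$. In particular, the factor $K\log T$ in (1) cannot be replaced by less than $c(\log T+\sqrt{K\log T})$.*

**Comparison with the asymptotic bound.** Let $c_\mu$ be the Graves–Lai constant [7, 9]. It is the minimum of $\sum N^m_k\Delta_{m,k}$ over $N\ge0$, subject to

$$
\sum_{m,k}N_k^m(\mu_k^m-\lambda_k^m)^2\ge2
$$

for every $\lambda$ that has a dominating category and satisfies $\lambda^1_1=\mu^1_1<\max\lambda$. Consistent algorithms have regret at least $(c_\mu-o(1))\log T$.

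**Corollary 3.3.** *If $T^{1/4}\ge CMK^2$ and $\log T\le K$, then every algorithm has an instance on which*

$$
\mathbb E[R_T]\ge c\sqrt{K/\log T}\;c_\mu\log T.
$$

## 4 Algorithms and upper bounds

### 4.1 The elimination test

CatSE sorts the empirical means of two categories and tests their difference in every nonnegative direction. Searching all directions costs a term linear in $K$. We search only $K+1$ directions, chosen from independent samples.

Let $X,X',X''\sim\mathcal N(a,I_K)$ and $Y,Y',Y''\sim\mathcal N(b,I_K)$ be independent. With coordinatewise maxima and minima, define

$$
Z=X^\downarrow-Y^\downarrow,\qquad Z'=X'^\downarrow-Y'^\downarrow,
$$

$$
W=(X'\vee X'')^\downarrow-(X'\wedge X'')^\downarrow+(Y'\vee Y'')^\downarrow-(Y'\wedge Y'')^\downarrow.
$$

The directions are $w^0=(1,\dots,1)$ and

$$
w^s=(W-t_s)_++(Z'-t_s)_+,\qquad t_s=4\sqrt{\ell_s},\quad s\in[K].
$$

We say that $a$ *beats* $b$ if $\langle w^s,Z\rangle>2\sqrt L\,\|w^s\|_2$ for some $s\in\{0,\dots,K\}$.

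**Proposition 1.** *There is a universal constant $C_1$ such that the following hold.*

1. *If $a^\downarrow\le b^\downarrow$, then $a$ beats $b$ with probability at most $(K+1)e^{-L}$.*
2. *If $a^\downarrow\ge b^\downarrow$ and $\|a^\downarrow-b^\downarrow\|_{(L)}^2\ge C_1$, then $a$ beats $b$ with probability at least $1-3e^{-L}$.*

The difficulty in part 2 is that sorting can spread a large difference over many ranks, so that $\|\mathbb EZ\|_2$ is far smaller than $\|a^\downarrow-b^\downarrow\|_2$. This happens only where the order statistics are strongly biased. The next lemma shows that $W$ locates those ranks.

**Lemma 2.** *For every $K$, every $a\in\mathbb R^K$ and every $k\in[K]$,*

$$
\big|\mathbb EX^\downarrow_k-a^\downarrow_k\big|\le11\Big(1+\mathbb E\big[(X'\vee X'')^\downarrow_k-(X'\wedge X'')^\downarrow_k\big]\Big).
$$

### 4.2 Regret

The algorithm keeps the successive elimination scheme of CatSE.

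> **Algorithm 1.** Set $L=3\log T$ and make all categories active. For $p=0,1,\dots$, while several categories are active:
>
> 1. Pull every arm of every active category in three fresh batches of size $2^p$. Divide each batch sum by $2^{p/2}$.
> 2. Apply the test to every ordered pair of active categories.
> 3. Remove the beaten categories. If all are beaten, keep an arbitrary one.
>
> Then run UCB from scratch in the remaining category.

**Theorem 4.1.** *On every instance, Algorithm 1 satisfies*

$$
\mathbb E[R_T]\le C\left(\sum_{k=2}^K\frac{\log T}{\Delta_{1,k}}+\sum_{m,k}\Delta_{m,k}+\sum_{m=2}^M\frac{\sum_k\Delta_{m,k}}{\|\mu^1-\mu^m\|_{(\log T)}^2}\right).
$$

*In particular, (1) holds with $\log T+\sqrt{K\log T}$ in place of $K\log T$.*

**Bounded rewards.** In [9], the lower bounds concern Gaussian rewards, while (1) is stated for rewards in $[0,1]$. Our conclusions hold in both settings.

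**Proposition 2.** *The bound of Theorem 4.1 is attainable for arbitrary reward distributions on $[0,1]$. Corollary 3.2 remains true for Bernoulli rewards.*

## 5 Conclusion

We have determined the best regret bound under first-order dominance that can be written with a symmetric norm of the differences $\mu^1-\mu^m$. Two questions are left open. Particular instances can be easier than their differences suggest, and a finite-time characterization that also uses the spacing of the arms is unknown. Our test also has large constants, and a practical version would be of interest.

## A Proofs of lower bounds

### A.1 Categories that are hard to distinguish

**Lemma 3.** *There is a universal $C_0\ge1$ with the following property. Let $L\ge1$ and $\theta\in\mathbb R_+^K$ with $\|\theta\|_{(L)}\le1/10$. There are sorted vectors $h^0\le h^1\le h^2$ in $[0,C_0\sqrt{L+\log K}]^{K-1}$ such that:*

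1. *$\theta\prec_w h^1-h^0$ and $\theta\prec_w h^2-h^1$.*
2. *Let $n\ge1$ be an integer. Give $K-1$ arms the means $h^0/\sqrt n$ under $P$ and $h^2/\sqrt n$ under $Q$, in uniformly random order. If an adaptive procedure makes at most $nK/20$ pulls and accepts with $P$-probability at least $0.9$, then it accepts with $Q$-probability at least $e^{-C_0L}$.*

*Proof.* Suppose first that $K\le10^6L$. Taking $s=K$ in Definition 1 gives $\|\theta\|_2^2\le 2L+K\le CL$. Let

$$
h^0=0,\qquad h^1=2(\theta_{[1]},\dots,\theta_{[K-1]}),\qquad h^2=2h^1.
$$

Part 1 and the bound on the entries are immediate. The law $P$ does not depend on the order of the arms. Let $N_i$ be the number of pulls of arm $i$. Convexity and the chain rule for relative entropy give

$$
\mathrm{KL}(P\|Q)\le\sum_i\mathbb E_P[N_i]\frac{\|h^2\|_2^2}{2n(K-1)}\le CL.
$$

By data processing, $0.9\log(1/Q(\text{accept}))\le CL+\log2$, which proves part 2.

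From now on $K>10^6L$. Put $\sigma=\sqrt{KL}$, so that $\sqrt K\le\sigma\le K/1000$ and $\|\theta\|_1\le\sigma/10$.

**Step 1: construction.** Let $s_1=\lceil\sigma\rceil$, and for $j\ge2$ let

$$
s_j=\#\{i:2^{j-2}<\theta_i\le2^{j-1}\}.
$$

Write $S_j=\sum_{i\ge j}s_i$. Then $S_1\le2\sigma$.

Call a level $j\ge1$ with $s_j\ge1$ *light* if $s_j\le2\sigma e^{4-4^j}$, and *heavy* otherwise. Level 1 is light. Set $n_j=\lfloor K/2^{j+2}\rfloor$ for light levels and $n_j=0$ for all other $j\ge1$. Set $n_0=K-1-\sum_{j\ge1}n_j\ge K/2$.

For $r\in\{0,1,2\}$, let $h^r$ have $n_j+rs_j$ entries equal to $2^j$ for each $j\ge1$, and $n_0-rS_1$ entries equal to zero. The zero entries form level 0.

Passing from $h^r$ to $h^{r+1}$ increases by $S_j$ the number of entries that are at least $2^j$. Hence $h^{r+1}\ge h^r$, and at least $S_j$ coordinates increase by $2^{j-1}$ or more. After sorting, $h^{r+1}-h^r$ therefore dominates the vector that has $s_j$ entries equal to $2^{j-1}$ for each $j\ge1$. That vector arises from $\theta$ by rounding up the entries above 1 and replacing the others, whose sum is at most $\sigma$, by $\lceil\sigma\rceil$ ones. Part 1 follows.

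**Step 2: two estimates.** Put $q_0=1/4$ and $q_j=\frac14e^{-4^j/2}$ for $j\ge1$. A light level has $4^j\le4+\log(2\sigma)\le\log K$, and hence $n_j\ge K/2^{j+3}$. Thus

$$
V:=\sum_{j\text{ light}}\frac{s_j^2}{n_jq_j}\le C\frac{\sigma^2}{K}\sum_{j\ge1}2^je^{-\frac32 4^j}\le CL. \tag{3}
$$

If there is a heavy level, let $j\ge2$ be the lowest one, and put $s=S_j$. Then $s\ge\sigma e^{-4^j}$, so $\ell_s\le3\cdot4^j$. The quantity $\Sigma=\sum_{i\le s}\theta_{[i]}^2$ satisfies

$$
\Sigma\ge\frac1{16}\sum_{i\ge j}s_i4^i\ge\frac{s\ell_s}{48},\qquad \Sigma\le\frac{L+s\ell_s}{100}.
$$

Together these give $\Sigma\le L/52$, and therefore

$$
\sum_{i\text{ heavy}}s_i4^i\le L. \tag{4}
$$

In particular, all entries of $h^2$ are at most $\sqrt{L+\log K}$.

**Step 3: reduction to counts.** Let $\nu$ be the standard Gaussian law on $\mathbb R^n$ conditioned on a nonnegative sum. The first $n$ rewards of an arm with mean $h/\sqrt n\ge0$ have density

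$$
\exp\Big(h\sum_i x_i/\sqrt n-h^2/2\Big)
$$

relative to the standard Gaussian law. This is at least $e^{-h^2/2}$ when the sum is nonnegative. For an arm of level $j\ge0$, their law can thus be written as $2q_j\nu+(1-2q_j)\nu_j$ for a probability measure $\nu_j$.

Accordingly, declare each arm independently *masked* with probability $2q_j$, and *plain* otherwise. Draw its first $n$ rewards from $\nu$ or $\nu_j$, respectively. Declare each masked arm *open* or *hidden* by an independent fair coin. Let $D$ record the numbers of plain and open arms at each level.

Consider the following simulation, which uses only $D$.

- Place the plain arms at uniformly random positions and generate their rewards.
- At every other position, generate the first $n$ rewards from $\nu$.
- When the procedure requests reward $n+1$ at such a position, draw a level without replacement from the list of open arms, and use it for all further rewards there. If the list is empty, reject.

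Suppose that, instead of rejecting, we continued with the list of hidden arms. The fair coins do not depend on the levels, so the masked levels would be assigned in uniformly random order. This reproduces the true experiment, because the first $n$ rewards of masked arms carry no information about their levels. The simulation can therefore be coupled with the true experiment until the open list runs out.

At most $K/20$ arms are pulled more than $n$ times. Under $P$, the number of open arms at level 0 is $\mathrm{Bin}(n_0,1/4)$. By Chebyshev's inequality, it is at least $K/20$ with probability at least $0.9$. If $f(D)$ is the acceptance probability of the simulation given $D$, we obtain

$$
\mathbb E_Pf(D)\ge0.8,\qquad \mathbb E_Qf(D)\le Q(\text{accept}). \tag{5}
$$

**Step 4: likelihood ratio.** Under $P$, the numbers $z_j$ of hidden arms are functions of $D$. They are independent, with laws $\mathrm{Bin}(n_j,q_j)$. When $z_0\ge2S_1$, dividing the multinomial probabilities gives

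$$
\frac{P(D)}{Q(D)}=\prod_{i=0}^{2S_1-1}\frac{(n_0-i)q_0}{z_0-i}\ \prod_{j\ge1}\prod_{i=1}^{2s_j}\frac{z_j+i}{(n_j+i)q_j}.
$$

We bound the logarithm of this ratio in three parts.

- *Heavy levels.* Here $n_j=z_j=0$ and $\log(1/q_j)\le4^j$. They contribute at most $2L$, by (4).
- *Light levels.* Since $\log x\le x-1$, they contribute at most $\sum_j2s_j(z_j-n_jq_j+2s_j)/(n_jq_j)$. This sum has mean $4V$ and variance at most $4V$. By (3), it is at most $CL$ with probability at least $0.9$.
- *Level 0.* With probability at least $0.9$, we have $z_0\ge n_0/4-2\sigma$. Each of the at most $4\sigma$ factors is then at most $(1-48\sigma/K)^{-1}\le1+100\sigma/K$. They contribute at most $400L$.

Thus $P(D)/Q(D)\le e^{CL}$ with $P$-probability at least $0.8$. By (5), $Q(\text{accept})\ge0.6e^{-CL}$. ∎

### A.2 Proof of Theorem 3.1

If the constant in the hypothesis is large enough, $T$ exceeds any prescribed universal constant. Set

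$$
L=\frac{\log T}{8C_0}\ge1,\qquad n=\Big\lfloor\frac{H}{800C_0}\Big\rfloor\ge cH,\qquad\gamma=T^{-1/2}.
$$

By Lemma 1, $\theta=\sqrt n\,d$ satisfies $\|\theta\|_{(L)}\le1/10$. Take $h^0,h^1,h^2$ from Lemma 3. Since $H\ge C\log T$ and $K\le T$, the entries of $h^r/\sqrt n$ lie in $[0,1/4]$.

A category of *type $r$* has a first arm, its *leader*, with mean $1-(2-r)\gamma$. Its other arms have means $h^r/\sqrt n$ in uniformly random order. Under $P$, the first category has type 1 and all others have type 0. Under $Q_m$, for $m\ge2$, category $m$ has type 2 instead. Every instance drawn from $P$ or $Q_m$ belongs to $\mathcal M(d)$.

Put $B=nK/1000$. Suppose that an algorithm has expected regret at most $(M-1)B$ throughout $\mathcal M(d)$. Note that $(M-1)B\le T^{1/4}$.

Under $P$, some category $m\ge2$ contributes at most $B$ to the expected regret. Let $N^*$ count the pulls of its leader, and $N$ those of its other arms. Then $\mathbb E_PN\le2B$ and $\mathbb E_PN^*\le B/\gamma$. By Markov's inequality, the event

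$$
E=\{N\le nK/20,\ N^*\le T/2\}
$$

has $P(E)\ge0.96-2T^{-1/4}$.

Obtain $P'$ from $P$ by raising the mean of this leader to 1. Then $\mathrm{KL}(P\|P')\le2\gamma^2\mathbb E_PN^*\le2T^{-1/4}$. Pinsker's inequality gives $P'(E)\ge0.9$.

The laws $P'$ and $Q_m$ differ only in the other $K-1$ arms of category $m$. Consider the procedure that runs the algorithm, simulates all remaining arms, rejects as soon as $N$ would exceed $nK/20$, and accepts on $E$. Lemma 3 gives $Q_m(E)\ge e^{-C_0L}=T^{-1/8}$.

Under $Q_m$, every arm except the leader of category $m$ has gap at least $\gamma$. The expected regret is therefore at least

$$
T^{-1/8}\gamma T/2=T^{3/8}/2>T^{1/4},
$$

a contradiction. The worst-case regret thus exceeds $(M-1)B\ge cMKH$. ∎

### A.3 Proofs of the corollaries

*Corollary 3.2.* Given $x\ne0$, let $d$ be the multiple of $(|x_i|)_i$ for which $H=T^{1/4}/(MK)$. On $\mathcal M(d)$, we have $\|\mu^1-\mu^m\|\ge\|d\|$. Theorem 3.1 gives

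$$
cMKH\le2\alpha MK\log T+MK\|d\|^{-2}.
$$

Since $H\ge C\alpha\log T$, it follows that $\|d\|^{-2}\ge cH/2$. The first claim follows by homogeneity. For the second, apply it to multiples of the Euclidean norm and use Lemma 1. ∎

*Corollary 3.3.* We first show that

$$
c_\mu\le\max\Big\{\frac2{\Delta_{1,2}^2},\ \max_{m\ge2}\frac4{\|\mu^1-\mu^m\|_2^2}\Big\}\sum_{m,k}\Delta_{m,k}. \tag{6}
$$

Set every $N^m_k$ equal to the maximum in (6), and consider an alternative $\lambda$. If category 1 dominates in $\lambda$, one of its means has moved by at least $\Delta_{1,2}$. If a category $m\ge2$ dominates, then

$$
0\le\mu^1-\mu^m\le\big(\mu^1-(\lambda^1)^\downarrow\big)+\big((\lambda^m)^\downarrow-\mu^m\big).
$$

Sorting is a Euclidean contraction, so $\|\mu-\lambda\|_2^2\ge\|\mu^1-\mu^m\|_2^2/2$. The constraint holds in both cases, which proves (6).

Let $L=\log T$. Take $d$ with $\lceil\sqrt{KL}\rceil$ equal nonzero entries, scaled so that $H=T^{1/4}/(MK)\ge CK$. By (2), $H\|d\|_2^2\ge\sqrt{KL}/4$. On $\mathcal M(d)$, (6) therefore gives $c_\mu\le16MKH/\sqrt{KL}$. Theorem 3.1 completes the proof. ∎

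*Remark.* Inequality (6) shows that the formula for $M=K=2$ in [9, Theorem 3.3] cannot hold for all gaps. For $\Delta_{1,2}=1/2$ and $\Delta_{2,2}=1$, that formula diverges as $\Delta_{2,1}\to0$, whereas $c_\mu\le32$. We do not use it.

## B Properties of the norm

The derivative of $s\mapsto s\ell_s$ is $\log(e+y)-2y/(e+y)$, where $y=KL/s^2$. Its minimum, attained at $y=e$, is $\log2>0$. So $s\ell_s$ is increasing, while $L/s+\ell_s$ is decreasing. For a vector with $s$ equal nonzero entries, the inner maximum in Definition 1 is therefore attained at $s$. This proves (2).

*Proof of Lemma 1.* The first claim follows from $\log(e+\lambda y)\le\lambda\log(e+y)$.

If $L\ge K$, taking $s=K$ gives $\|x\|_2^2\le3L\|x\|_{(L)}^2$. If $L<K$, take $s=\lceil\sqrt{KL}\rceil$, for which $\ell_s\le2$. Then

$$
\|x\|_2^2\le\sum_{i\le s}x_{[i]}^2+\frac{\|x\|_1^2}s\le\big(L+5\sqrt{KL}\big)\|x\|_{(L)}^2.
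$$

For the lower bound, use (2) with the same values of $s$. The ratio is $L$ in the first case and at least $\sqrt{KL}/4$ in the second. ∎

## C Proofs of upper bounds

We use three standard facts.

- **Sorting** [12]. The map $x\mapsto x^\downarrow$ is coordinatewise monotone. For convex $\psi$, we have $\sum_k\psi(x^\downarrow_k-y^\downarrow_k)\le\sum_i\psi(x_i-y_i)$. In particular, sorting is 1-Lipschitz.
- **Gaussian concentration** [1]. A $\lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\lambda^2$ and $\mathbb P(f-\mathbb Ef\ge y)\le e^{-y^2/(2\lambda^2)}$ for $y\ge0$.
- **Cantelli's inequality.** Every median of a random variable lies within one standard deviation of its mean.

The test is invariant under relabelling within each category, so we take $a$ and $b$ sorted.

### C.1 Proof of Lemma 2

Let $U=(X'\vee X'')^\downarrow_k$, $V=(X'\wedge X'')^\downarrow_k$ and $r=1+\mathbb E[U-V]\ge1$. Translate so that $\mathbb EX^\downarrow_k=0$. By reflection, it suffices to rule out $a_k<-11r$.

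We have $\mathbb EV\le0\le\mathbb EU$, and both variables have variance at most 1. Hence each of the events $\{U\le r\}$ and $\{V\ge-r\}$ has probability at least $1/2$. Define

$$
\begin{aligned}
A&=\#\{i\ge k:X_i'\vee X_i''>r\},&B&=\#\{i<k:X_i'\vee X_i''\le r\},\\
A'&=\#\{i\ge k:X_i'\wedge X_i''\ge-r\},&B'&=\#\{i<k:X_i'\wedge X_i''<-r\}.
\end{aligned}
$$

The two events are exactly $\{A\le B\}$ and $\{B'+1\le A'\}$. The indicators in $A-B$ are independent, so its standard deviation is at most $\sqrt{\mathbb EA+\mathbb EB}\le(1+\mathbb EA+\mathbb EB)/2$. The analogous bound holds for $B'-A'$. Cantelli's inequality yields

$$
\mathbb EA\le3\,\mathbb EB+1,\qquad\mathbb EB'+1\le3\,\mathbb EA'. \tag{7}
$$

Let $\bar\Phi$ and $\varphi$ be the standard Gaussian tail and density, and put $\kappa(y)=\bar\Phi(y-r)^2/\bar\Phi(y+r)$. For $z\ge0$, we have $\varphi(z+r)\le\bar\Phi(z)\le\frac12e^{-z^2/2}$. Thus, for $y\ge r$,

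$$
\kappa(y)\le e^{-(y-r)^2+(y+2r)^2/2}=e^{9r^2-(y-4r)^2/2}.
$$

For $y\le r$, we have $\kappa(y)\le1/\varphi(3r)\le e^{9r^2}$.

An index $i<k$ contributes $\bar\Phi(a_i-r)^2$ to $\mathbb EB$, and at least $\bar\Phi(a_i+r)$ to $\mathbb EB'$. Hence $\mathbb EB\le e^{9r^2}\mathbb EB'$.

An index $i\ge k$ contributes $\bar\Phi(-a_i-r)^2$ to $\mathbb EA'$, and at least $\bar\Phi(-a_i+r)$ to $\mathbb EA$. If $a_k<-11r$, then $-a_i>11r$ for all these indices, so $\mathbb EA'\le e^{-31r^2/2}\mathbb EA$.

Combining these bounds with (7) gives

$$
\mathbb EA\le3e^{9r^2}(\mathbb EB'+1)\le9e^{9r^2}\mathbb EA'\le9e^{-13r^2/2}\,\mathbb EA.
$$

This is impossible, since $\mathbb EA>0$ and $r\ge1$. ∎

### C.2 The signal after sorting

Assume $d=a-b\ge0$. Write

$$
\bar a=\mathbb EX^\downarrow,\qquad\bar b=\mathbb EY^\downarrow,\qquad\bar d=\bar a-\bar b,\qquad\omega=\mathbb EW+\bar d.
$$

Monotonicity of sorting gives $0\le\bar d\le\omega$.

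**Lemma 4.** *For every $t\ge1$,*

$$
\sum_{k:\,\omega_k\ge4t}\bar d_k\omega_k\ge\frac1{264}\sum_{i:\,d_i\ge180t}d_i^2.
$$

*Proof.* Let $X^u=b+ud+\xi$, where $\xi$ is standard Gaussian and $u\in[0,1]$. Let $\rho_u(i)$ be the rank of coordinate $i$ in $X^u$. Almost surely, each order statistic is piecewise linear in $u$, with slope $d_i$ while coordinate $i$ holds that rank. Hence

$$
\bar d_k=\int_0^1\sum_id_i\,\mathbb P(\rho_u(i)=k)\,du. \tag{8}
$$

Fix $i$ with $d_i\ge180t$, and fix $u\in[1/3,2/3]$. Put $x=b_i+ud_i$ and $m_k=\mathbb E(X^u)^\downarrow_k$. The sequence $m_k$ is nonincreasing, and $\bar b_k\le m_k\le\bar a_k$.

Let $k$ be the last index with $m_k>x+4$, if there is one. The event $m_{\rho_u(i)}>x+4$ implies $(X^u)^\downarrow_k-X^u_i\le0$. This variable is 2-Lipschitz with mean above 4, so the event has probability at most $e^{-2}$. The other side is symmetric. Therefore

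$$
\mathbb P\big(|m_{\rho_u(i)}-x|\le4\big)\ge\tfrac12. \tag{9}
$$

Now let $k$ be any index with $|m_k-x|\le4$. If $k\le i$, then $a_k\ge a_i$, and Lemma 2 gives

$$
d_i/3\le a_k-x\le|a_k-\bar a_k|+\bar d_k+4\le11\omega_k+15.
$$

If $k>i$, then $b_k\le b_i$, and the same bound follows from $d_i/3\le x-b_k$. In both cases, $\omega_k\ge(d_i-45)/33\ge d_i/44\ge4t$.

Multiply (8) by $\omega_k\mathbf 1\{\omega_k\ge4t\}$ and sum over $k$. By (9), index $i$ contributes at least $d_i\cdot\frac13\cdot\frac12\cdot\frac{d_i}{44}$. ∎

### C.3 Proof of Proposition 1

Conditionally on a direction $w=w^s\ge0$, the variable $\langle w,Z\rangle$ is a $\sqrt2\|w\|_2$-Lipschitz function of $(X,Y)$. Its deviation from $\langle w,\mathbb EZ\rangle$ exceeds $2\sqrt L\|w\|_2$ on a given side with probability at most $e^{-L}$. If $a\le b$, then $\mathbb EZ\le0$, and a union bound proves part 1.

For part 2, it now suffices to find $s$ such that, with probability at least $1-2e^{-L}$,

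$$
\langle w^s,\bar d\rangle>4\sqrt L\,\|w^s\|_2. \tag{10}
$$

We take $C_1$ sufficiently large throughout. If $\|d\|_1^2\ge C_1KL$, then $s=0$ works, because $\langle w^0,\bar d\rangle=\|d\|_1$.

Otherwise, some $s\in[K]$ satisfies $\sum_{i\le s}d_{[i]}^2\ge C_1(L+s\ell_s)$. Write $t=t_s$, $w=w^s$ and $S=\langle w,\bar d\rangle$.

**Lower bound on $S$.** Let $J=\{k:\omega_k\ge4t\}$ and $G=\sum_{k\in J}\bar d_k\omega_k$. By Lemma 4,

$$
264\,G\ge C_1(L+s\ell_s)-720^2s\ell_s\ge C_1(L+s)/2.
$$

We also have

$$
S\ge\sum_{k\in J}\bar d_k(W_k+Z_k'-2t).
$$

The right side has mean at least $G/2$. The vector $W+Z'$ is a 6-Lipschitz function of $(X',X'',Y',Y'')$, and $\sum_{k\in J}\bar d_k^2\le G$. So the right side is $6\sqrt G$-Lipschitz. With probability at least $1-e^{-G/1152}\ge1-e^{-L}$,

$$
S\ge G/4\ge100(L+s). \tag{11}
$$

**Upper bound on $\|w\|_2$.** Let $v=(Z'-t)_+$ and $g=\|(Z'-\bar d-t)_+\|_2$. Since $0\le v\le w$ and $\bar d\ge0$,

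$$
\|v\|_2^2=\langle v,\bar d\rangle+\langle v,Z'-\bar d-t\rangle\le S+g\|v\|_2.
$$

Thus $\|v\|_2\le\sqrt S+g$, and

$$
\|w\|_2\le\sqrt S+\Gamma,\qquad\text{where }\Gamma=\|(W-t)_+\|_2+g.
$$

The sorting inequality with $\psi(x)=(x-t/2)_+^2$ gives

$$
\|(W-t)_+\|_2\le\big\|(|X'-X''|-t/2)_+\big\|_2+\big\|(|Y'-Y''|-t/2)_+\big\|_2.
$$

Every coordinate $\zeta$ of $|X'-X''|$, $|Y'-Y''|$ or $Z'-\bar d$ satisfies $\mathbb P(\zeta>y)\le2e^{-y^2/4}$ for $y\ge0$. Integration gives $\mathbb E(\zeta-t/2)_+^2\le8e^{-t^2/16}=8e^{-\ell_s}$. Hence

$$
\mathbb E\Gamma\le3\sqrt{8Ke^{-\ell_s}}\le9s/\sqrt L.
$$

Since $\Gamma$ is 6-Lipschitz, $\Gamma\le9(L+s)/\sqrt L$ with probability at least $1-e^{-L}$. When this and (11) both hold,

$$
4\sqrt L\,\|w\|_2\le4\sqrt{LS}+36(L+s)\le0.76\,S<S.
$$

This proves (10). ∎

### C.4 Proof of Theorem 4.1

Generate in advance the batches of all categories in all phases. In phase $p$, the three vectors of category $m$ have law $\mathcal N(2^{p/2}\mu^m,I_K)$, up to a common relabelling. Let $p_m$ be the least $p\ge0$ with $2^p\|\mu^1-\mu^m\|_{(L)}^2\ge C_1$.

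Consider the event that category 1 is beaten in one of the first $T$ phases, or fails to beat some category $m$ in phase $p_m$. By Proposition 1, its probability is at most

$$
M\big(T(K+1)+3\big)T^{-3}\le3/T.
$$

It contributes at most $3\max_{m,k}\Delta_{m,k}$ to the expected regret.

Outside this event, category 1 is never removed. By Lemma 1, each arm of a category $m\ge2$ is pulled at most

$$
6\cdot2^{p_m}\le6+36\,C_1\|\mu^1-\mu^m\|_{(\log T)}^{-2}
$$

times. During elimination, each arm of category 1 is pulled at most $\max_m6\cdot2^{p_m}$ times. Since $\Delta_{1,k}\le\Delta_{m,k}$, including these pulls at most doubles the resulting regret bound.

Finally, UCB with confidence parameter $T^{-2}$ contributes at most $\sum_{k\ge2}(3\Delta_{1,k}+16\log T/\Delta_{1,k})$ in expectation [10, Theorem 7.1]. This proves the first claim. The Euclidean bound follows from Lemma 1. ∎

### C.5 Proof of Proposition 2

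An arm with rewards in $[0,1]$ and mean $\mu$ can simulate an exact $\mathcal N(\mu,1)$ sample. We use the Poisson device from Bernoulli factories, as in [5]. Repeat the following trial until it accepts.

1. Draw $G$ with density proportional to $e^{-x^2/2+x_+}$.
2. Pull the arm a $\mathrm{Poisson}(|G|)$ number of times, obtaining rewards $r_i$.
3. Accept $G$ with probability $\prod_ir_i$ if $G\ge0$, and $\prod_i(1-r_i)$ otherwise.

Given $G=x$, the acceptance probability is $e^{x\mu-x_+}$. The accepted value therefore has density proportional to $e^{-x^2/2+x\mu}$, which is that of $\mathcal N(\mu,1)$. By Wald's identity, the expected number of pulls is at most $\mathbb E|G|/\mathbb Ee^{-|G|}\le C$.

Run Algorithm 1 on these samples, adding one ignored pull per sample. Then $T$ simulated pulls cover the real horizon, and the expected regret grows by at most a constant factor.

Conversely, an algorithm for Bernoulli rewards can be run on a Gaussian instance by replacing each reward $X$ with $\mathbf 1\{X>0\}$. A mean $\mu$ becomes $1-\bar\Phi(\mu)$, whose derivative lies in $[1/5,1/2]$ on $[0,1]$. This map preserves dominance. It changes every gap, and every coordinate of $\mu^1-\mu^m$, by at most a constant factor. A Bernoulli guarantee of the form in Corollary 3.2 thus gives a Gaussian guarantee of the same form up to constants, and the corollary applies. ∎
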